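# Coexisting convergence rates and a critical weight for the VLS conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VLS conjugate gradient method of Wu contains a weight $\lambda$ that does not disappear under exact line search. We study its effect for $1/2\le\lambda\le4/5$, using exact line searches on strictly convex quadratics with two distinct eigenvalues and a large condition number $\kappa$. The behavior changes at the real root $\lambda_*\approx0.6034$ of $2\lambda^3-4\lambda^2+5\lambda-2$. If the first gradient makes a fixed small angle with the eigenspace of the smaller eigenvalue, halving the objective error takes $\Theta(\log\kappa)$, $\Theta(\kappa^{1/3})$ or $\Theta(\kappa)$ iterations according as $\lambda$ is below, at or above $\lambda_*$. Above $\lambda_*$, a rate bounded away from one and a rate $1-\Theta(1/\kappa)$ coexist on the same quadratic, and we compute the limiting probability of each for a random start in the plane. For Wu's choice $\lambda=0.8$, the slow rate has probability about $0.214$. For a cone of initial gradients, the slow behavior persists in every dimension, for convex functions whose Hessian is uniformly close to a projector and for all sufficiently accurate strong Wolfe steps.

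**MSC:** 90C25; 65K05; 37N40

**Keywords:** unconstrained optimization; conjugate gradient method; rate of convergence; condition number; coexisting attractors

## 1 Introduction

Nonlinear conjugate gradient methods need little storage, and many of them are known to converge globally. Much less is known about how the constants introduced to secure convergence affect the speed. This paper studies one such constant.

For the problem
$$\min_{x\in R^n}f(x),\tag{1.1}$$
with $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, these methods take the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.2}$$
Wu [1] combined the numerator of Wei, Yao and Liu [2] with a modification of the Liu–Storey denominator [3]:
$$\beta_k^{\rm VLS}=\frac{\|g_k\|^2(1-\cos\phi_k)}{-\lambda d_{k-1}^Tg_{k-1}+(1-\lambda)\max\{0,g_k^Td_{k-1}\}}.\tag{1.3}$$
Here $\phi_k$ is the angle between $g_k$ and $g_{k-1}$, and $0<\lambda<1$. Under the standard assumptions and the strong Wolfe line search with $\sigma<\lambda/2$, Wu proved sufficient descent and $\liminf\|g_k\|=0$. The algorithm in [1] uses $\lambda=0.8$.

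When the line search is exact, the second term of the denominator vanishes but its weight remains:
$$\beta_k^{\rm VLS}=\gamma_k\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad\gamma_k=\frac{1-\cos\phi_k}{\lambda}.\tag{1.4}$$
For $\lambda=1$ this gives the linear conjugate gradient method on quadratics, which stops after at most two steps if the Hessian has two distinct eigenvalues. We ask what replaces this termination when $\lambda<1$. For $1/2\le\lambda\le4/5$ and large condition numbers, the answer is a three-step pattern with a fast form and a slow form. The slow form appears when $\lambda$ crosses a cubic irrational.

Our approach is to discard the length of the gradient and study the remaining dynamical system. This idea goes back to Akaike's two-step zigzag for steepest descent [4] and was developed for families of gradient methods in [5, 6]. Related dynamical analyses have recently been given for restarted conjugate gradients [7], the Barzilai–Borwein method [8] and cyclic steepest descent with two eigenvalues [9].

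For unrestarted conjugate gradients, Crowder and Wolfe [10] and Powell [11] showed that convergence on a quadratic can be merely linear if $d_1\ne-g_1$. Powell [12] explained the slow progress of the Fletcher–Reeves method in two variables through the angle between $d_k$ and $-g_k$, a variable that we also use. Das Gupta *et al.* [13] obtained worst-case bounds and adversarial examples for the classical formulas on smooth strongly convex functions. In the present paper the slow runs start from $d_1=-g_1$, use exact steps on a quadratic, and have positive probability. To our knowledge, neither the coexistence of rates nor the threshold has been described before.

Section 2 reduces the method to a map of the plane. Section 3 proves the results on its rate, and Section 4 evaluates the constants.

## 2 The algorithm on a quadratic

We use the method of [1] with tolerance zero and with $\lambda$ left free.

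**Algorithm 2.1**

Step 0: Choose $x_1$ and $\lambda$. Put $d_1=-g_1$ and $k=1$.

Step 1: Stop if $g_k=0$.

Step 2: For fixed $0<\delta<\sigma<\lambda/2$, find $\alpha_k>0$ with
$$f(x_k+\alpha_kd_k)\le f_k+\delta\alpha_kg_k^Td_k,\qquad|\nabla f(x_k+\alpha_kd_k)^Td_k|\le-\sigma g_k^Td_k.$$

Step 3: Form $x_{k+1}$ and $d_{k+1}$ from (1.2) and (1.3), increase $k$ by one, and return to Step 1.

If the algorithm stops, all later gradients are taken to be zero. On a convex quadratic the exact step is admissible in Step 2.

**Assumption (Q)** The line search is exact and
$$f(x)=\tfrac12\|Px\|^2+\tfrac{\mu}{2}\|(I-P)x\|^2,\qquad\mu=1/\kappa<1,$$
where $P\ne0,I$ is an orthogonal projector.

Up to translation and scaling, this covers every strictly convex quadratic with two distinct eigenvalues. The iterates stay in the span of $Px_1$ and $(I-P)x_1$, so we may take $n=2$ with Hessian $A={\rm diag}(1,\mu)$. As an auxiliary case we also allow $\mu=0$ in the recursion $g_{k+1}=g_k+\alpha_kAd_k$, as long as $d_k^TAd_k>0$.

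Let $J$ be the rotation by $\pi/2$, and let $\psi_k$ be the polar angle of $g_k$ modulo $\pi$. Since $g_k^Td_k=-\|g_k\|^2$, we can write $d_k=-g_k+z_kJg_k$, with $z_1=0$. Put
$$s(z)=\frac z{\sqrt{1+z^2}},\qquad D(\psi)=\sin^2\psi+\mu\cos^2\psi.$$

**Lemma 2.1** *Suppose Assumption* (Q) *holds. Until the algorithm stops,*
$$\psi_{k+1}=\psi_k+\frac\pi2-\arctan z_k,\qquad z_{k+1}=\gamma_{k+1}w_k=\frac{w_k-|w_k|s(z_k)}\lambda,\qquad\frac{\|g_{k+1}\|}{\|g_k\|}=\frac{|w_k|}{\sqrt{1+z_k^2}},\tag{2.1}$$
*where $w_k=z_k-(1-\mu)\sin\psi_{k+1}\cos\psi_{k+1}/D(\psi_{k+1})$. These formulas also hold for $\mu=0$. For $\mu>0$,*
$$f_k=\frac{D(\psi_k)\|g_k\|^2}{2\mu},\qquad1-\frac{f_{k+1}}{f_k}=\frac{\mu}{(1+z_k^2)D(\psi_k)D(\psi_{k+1})}.\tag{2.2}$$

*Proof* The vector $g_{k+1}$ is parallel to $Jd_k$, which gives the formula for $\psi_{k+1}$. Thus $d_k$ is parallel to $(-\sin\psi_{k+1},\cos\psi_{k+1})$, and
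$$d_k^TAd_k=(1+z_k^2)D(\psi_{k+1})\|g_k\|^2.$$
From $\alpha_k=\|g_k\|^2/d_k^TAd_k$ we obtain $(Jd_k)^Tg_{k+1}=-w_k\|g_k\|^2$. Hence
$$g_{k+1}=-\frac{w_k}{1+z_k^2}Jd_k,\qquad\cos\phi_{k+1}={\rm sgn}(w_k)s(z_k).$$
By (1.4), $\beta_{k+1}d_k=\gamma_{k+1}w_kJg_{k+1}$, which proves (2.1). Finally, (2.2) follows from $2f_k=g_k^TA^{-1}g_k$ and $f_k-f_{k+1}=\|g_k\|^4/(2d_k^TAd_k)$. □

We call $(\xi,u)=(\tan\psi_{k+1},z_k)$ the *state* at index $k$. Reflection in a coordinate axis changes the sign of both entries, so we take $\xi>0$. Three consecutive steps form a *cycle*. With $N=\xi+\mu/\xi$, define in turn
$$h=\frac{\lambda N}{(1+s(u))(1-\mu-uN)},\qquad S=\sqrt{1+h^2},\qquad y=\frac{\xi-h}{1+\xi h},$$
$$Z=\frac{hS(\xi y+\mu)}{\lambda(1+S)(1+\xi h)(\mu+y^2)},\qquad e=\frac{y+Z}{1-yZ},\qquad w=\frac{(1-\mu)e}{1+\mu e^2}-Z,\tag{2.3}$$
$$u'=\frac{w+|w|s(Z)}\lambda,\qquad\xi'=\frac{e-u'}{1+eu'}.$$

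**Lemma 2.2** *Let $(\xi,u)$ be the state at index $k$. Suppose that $1-\mu-uN$, $\xi y+\mu$, $1-yZ$ and $1+eu'$ are positive. Then*
$$z_{k+1}=-1/h,\quad\tan\psi_{k+2}=y,\quad z_{k+2}=-Z,\quad\cot\psi_{k+3}=-e,\quad w_{k+2}=w.$$
*Unless $g_{k+3}=0$, the state at index $k+3$ is $T_\mu(\xi,u):=(\xi',u')$.*

*Proof* Apply (2.1) three times. First, $w_k=u-(1-\mu)/N<0$, which gives $z_{k+1}$ and $\psi_{k+2}$. Next,
$$w_{k+1}=-\frac1h-\frac{(1-\mu)y}{\mu+y^2}=-\frac{S^2(\xi y+\mu)}{h(1+\xi h)(\mu+y^2)}<0.$$
Therefore $\gamma_{k+2}=(1-1/S)/\lambda$ and $z_{k+2}=-Z$. The remaining formulas follow from (2.1) and the addition formula for the tangent. □

## 3 Convergence rates of Algorithm 2.1

Throughout, $1/2\le\lambda\le4/5$, $\nu=1-\lambda$ and $b=\lambda-1/2$. The positive constants $c,C$ may change from line to line. They depend only on $\lambda$ and on data declared fixed, and never on $\kappa$, $k$ or $n$. For $q\ge0$ put $v=\nu^2+\lambda^2q$ and
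$$m(q)=\frac{\nu(1+q)}{2v}-\frac\nu\lambda(\nu-\lambda q)=\frac\nu{\lambda^2}\Big(v+b+\frac bv\Big),$$
$$\Phi(q)=\frac q{m(q)^2},\qquad G(q)=\frac{\nu|\nu-\lambda q|}{(1+q)v}.$$
We will use the identity
$$q+(\nu-\lambda q)^2=(1+q)v.\tag{3.1}$$
Together with $\nu^2\le v$, it shows that $G(q)\le(1+q)^{-1/2}$.

The first lemma describes a cycle that starts from a small state.

**Lemma 3.1** *Let $q=\mu/\xi^2$ and $\eta=N+|u|$. If $\eta$ is sufficiently small, Lemma* 2.2 *applies. Uniformly in $q\ge0$,*
$$\xi'=\xi m(q)(1+O(\eta)),\qquad u'=\frac\xi\lambda(\nu-\lambda q)+O(\eta N),\qquad|u'|\le C_1\xi',\tag{3.2}$$
*where $C_1$ depends only on $\lambda$. For $\mu>0$ we also have*
$$\frac{\|g_{k+3}\|}{\|g_k\|}=G(q)+O(\eta),\qquad\frac{f_{k+3}}{f_k}=G(q)^2+O(\eta),\qquad1-\frac{f_{k+3}}{f_k}\le Cq.\tag{3.3}$$

*Proof* Note that $N=\xi(1+q)$, $\mu\le N^2/4$ and $\xi v\ge\nu^2N$. From (2.3),
$$h=\lambda N(1+O(\eta)),\qquad y=\xi(\nu-\lambda q)+O(\eta N).$$
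Using (3.1) in the second equality below, we get
$$\xi y+\mu=\frac{\xi(N-(1-\mu)h)}{1+\xi h}=\nu\xi N(1+O(\eta)),\qquad\mu+y^2=\xi Nv(1+O(\eta)).$$
Hence $Z=\frac{\nu N}{2v}(1+O(\eta))$, $e=y+Z+O(N^3)$ and $w=y+O(N^3)$. The hypotheses of Lemma 2.2 hold, and
$$u'=y/\lambda+O(N^2),\qquad\xi'=Z-\nu y/\lambda+O(N^2)=\xi m(q)+O(\eta N).$$
Since $\xi m(q)\ge\nu\xi v/\lambda^2\ge cN$, this proves (3.2).

By (2.1), the three successive ratios of gradient norms are
$$\frac{1+O(\eta)}N,\qquad\frac\nu v(1+O(\eta)),\qquad|y|+O(N^3).$$
Their product is $G(q)+O(\eta)$. Both $D(\psi_k)$ and $D(\psi_{k+3})$ equal $1+O(\eta^2)$, so (2.2) gives the second formula of (3.3). Finally, $D(\psi_{k+1})$ and $D(\psi_{k+2})$ are at least $c\xi N$, and $1+z_{k+1}^2\ge c/N^2$. By (2.2), each of the three relative decreases is at most $Cq$. □

Thus a cycle replaces $q$ by $\Phi(q)(1+O(\eta))$. The equation $m(q)=1$ is
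$$v^2-(\lambda^2/\nu-b)v+b=0.\tag{3.4}$$
At $v=\nu$, that is, at $q=\nu/\lambda$, we have $m=1/(2\lambda)$. Hence the roots of (3.4) satisfy $v_-<\nu\le v_+$, with equality only for $\lambda=1/2$. Put
$$q_\pm=(v_\pm-\nu^2)/\lambda^2,\qquad\varrho=G(q_+)<1.$$
Moreover,
$$m(0)-1=\frac{2\lambda^3-4\lambda^2+5\lambda-2}{2\lambda\nu}.$$
The cubic is increasing, and its real root is $\lambda_*=0.60339\ldots$. So $q_-$ has the sign of $\lambda-\lambda_*$.

For $\lambda\le\lambda_*$ let $\mathcal I=(0,\infty)$. For $\lambda>\lambda_*$, the function $m(q)-\sqrt{q/q_-}$ is strictly convex, vanishes at $q_-$, is negative at $q_+$, and tends to infinity. It therefore has exactly one more zero $\hat q>q_+$. In this case we let $\mathcal I=(q_-,\hat q)$. Then $\Phi>q_-$ on $\mathcal I$, and $\Phi<q_-$ outside its closure.

**Lemma 3.2** *Every orbit of $\Phi$ that starts in $\mathcal I$ converges to $q_+$, and $|\Phi'(q_+)|<1$.*

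*Proof* We have
$$\frac{qm'(q)}{m(q)}=\frac{(v-\nu^2)(1-b/v^2)}{v+b+b/v}<1.$$
Since $m'(q_+)>0$, it follows that $\Phi'(q_+)=1-2q_+m'(q_+)\in(-1,1)$. It also follows that $q\Phi(q)=(q/m(q))^2$ is strictly increasing. In particular, $\Phi$ has no point of least period two.

Coppel's theorem [14] states that if a continuous self-map of a compact interval has no point of least period two, then all its orbits converge to fixed points. It applies to $\Phi$ on $[0,\max\Phi]$.

The interval $\mathcal I$ is invariant. This is clear for $\lambda\le\lambda_*$. For $\lambda>\lambda_*$ and $q\in\mathcal I$, we have $\Phi(q)>q_-$ and $q\Phi(q)<\hat q\Phi(\hat q)=\hat qq_-$, so $\Phi(q)<\hat q$. The only fixed points in the closure of $\mathcal I$ are $q_+$ and $\inf\mathcal I$. No orbit in $\mathcal I$ tends to the latter, because $\Phi(q)>q$ on $(\inf\mathcal I,q_+)$. □

When $\lambda>\lambda_*$, an orbit with small $q$ has growing $\xi$ and leaves the range of Lemma 3.1. We show next that it is then trapped. Put
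$$X=\tfrac{25}{12}\lambda-1,\qquad Q(\xi,u)=(1+s(u))(1-u\xi),$$
$$\mathcal B=\{(\xi,u):0<\xi\le X,\ u\ge0,\ 1\le Q(\xi,u)\le7\lambda/3\}.$$

**Lemma 3.3** *Let $\lambda_*<\lambda\le4/5$. Every compact subset of $\mathcal B$ is contained in a compact set $\mathcal K\subset\mathcal B$ with the following properties.*

(1) *$T_0(\mathcal K)\subset{\rm int}\,\mathcal K$.*

(2) *If $\mu=0$ and the state at index $k$ is in $\mathcal K$, then $\gamma_{k+1}\gamma_{k+2}\gamma_{k+3}<0.92$.*

(3) *If $\mu>0$ is small enough and the state at index $k$ is in $\mathcal K$, then the algorithm never stops and*
$$c\mu\le1-f_{j+1}/f_j\le C\mu\qquad(j\ge k).\tag{3.5}$$

*Proof* Let $\mu=0$ and $(\xi,u)\in\mathcal B$. We have $1/4<X\le2/3$ and $X/\lambda\le5/6$. Also $h=r\xi$, where $r=\lambda/Q\in[3/7,\lambda]$. Put $\tau=1+1/S$, $p=yZ$ and $a=y/Z$. Then (2.3) gives
$$y=\frac{(1-r)\xi}{1+\xi h},\quad Z=\frac{r\xi}{\lambda\tau(1-r)},\quad p=\frac{\xi h}{\lambda\tau(1+\xi h)},\quad a=\frac{\lambda\tau(1-r)^2}{r(1+\xi h)}.\tag{3.6}$$
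Since $\tau(1+\xi h)\ge\tau S^2\ge2$, we have $p\le\xi h/(2\lambda)$. Together with $y\le\xi-h$, this yields
$$y\le\tfrac47X,\qquad p\le\tfrac13X,\qquad y+\tfrac{12}5p\le X,\qquad a\le\tfrac{32}{21}\lambda.\tag{3.7}$$
The function $V=p+\sqrt{y^2+p^2}$ is convex and increasing in $y,p\ge0$. Evaluating it at the vertices $X(4/7,5/28)$ and $X(1/5,1/3)$ of the polygon in (3.7) gives $V\le0.78X$. Further,
$$w=e-Z=\frac{y(1+Z^2)}{1-p},\qquad u'=\frac{1+s(Z)}\lambda w=\frac{y+p(Z+\sqrt{1+Z^2})}{\lambda(1-p)},$$
so $u'>w>0$, and
$$\vartheta:=\frac{u'}e=\frac{a+V}{\lambda(1+a)}.$$

We also need a lower bound for $w$. Use $\tau\ge2S^{-1/2}\ge2(1+\xi h)^{-1/4}$ and $(1+\xi h)^{-1}=1-\lambda\tau p\ge1-2\lambda p$ in (3.6). This gives
$$a\ge2\nu^2(1-2\lambda p)^{5/4}\ge2\nu^2(1-2p).$$
Since $p=aZ^2$, we can rearrange this as
$$w\ge\frac{2\nu^2Z(1+Z^2)}{1+2\nu^2Z^2}.\tag{3.8}$$

We now verify four strict inequalities.

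(a) *$\xi'>0$.* This means $\vartheta<1$, or $\nu a+V<\lambda$. It holds because
$$\tfrac{32}{21}\lambda\nu+0.78X-\lambda=-\tfrac{32}{21}\lambda^2+\big(\tfrac{11}{21}+\tfrac{13}8\big)\lambda-0.78$$
has negative discriminant. In particular, Lemma 2.2 applies and, with $t=s(u')$,
$$Q':=Q(\xi',u')=\frac{1+t}{1+(1/\vartheta-1)t^2}.\tag{3.9}$$

(b) *$Q'<7\lambda/3$.* First let $Z\le1/\sqrt3$. Then $Z+\sqrt{1+Z^2}\le\sqrt3<12/5-X$, so (3.7) gives $u'\le X/\lambda$. The function $1+s(X/\lambda)$ is concave in $\lambda$. At $\lambda=3/5$ it has value $18/13<7/5$ and slope less than $2.19$. Hence $Q'\le1+s(X/\lambda)<7\lambda/3$.

Now let $Z>1/\sqrt3$. Since $h\le8/15$, we have $\tau\ge32/17$ and $Z\le17X/(32\nu)$. This forces $\lambda>0.65$, so $7\lambda/3>3/2$. By (3.7), $a\le X/(Z+2.4Z^2)\le0.78X$, and therefore
$$\vartheta\le\frac{1.56X}{\lambda(1+0.78X)}<\frac{7\lambda}6.$$
The last inequality holds because $\frac76\lambda^2(1+0.78X)-1.56X$ is convex in $\lambda$, with value above $0.06$ and slope in $(-0.11,0)$ at $\lambda=0.7$. Put $\vartheta_1=\max\{\vartheta,3/4\}$. Replacing $\vartheta$ by $\vartheta_1$ does not decrease (3.9), and the resulting function is increasing for $t\in[0,1]$. Thus $Q'\le2\vartheta_1<7\lambda/3$.

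(c) *$Q'>1$.* By (3.9), this is equivalent to $e-u'<\sqrt{1+u'^2}$. Since $e-u'<Z$, only $Z>1$ needs attention. Then $u'\ge2.125w$, and $\sqrt{1+u'^2}\ge0.8+0.6u'$, so it suffices to show $Z-0.8<2.4w$. By (3.8) and $\nu\ge0.2$, this follows from
$$0.112Z^3+0.064Z^2-0.808Z+0.8>0.$$
This cubic is convex for $Z>0$, and its tangent at $Z=1.4$ is $0.02976Z+0.059904>0$.

(d) *$\xi'<X$.* We must show $Z-X<u'-w+Xeu'$, which is clear for $Z\le X$. Let $Z>X$. Using (3.8), $e\ge Z$, $1+Z^2\ge2Z$ and $\sqrt{1+Z^2}\ge0.7(1+Z)$, we obtain
$$u'-w+Xeu'\ge\frac{2\nu^2Z^2\,[\,2\nu+0.7+X+0.7(1+X)Z+1.7XZ^2\,]}{\lambda(1+2\nu^2Z^2)}.$$
So it suffices that
$$\frac\lambda{2\nu^2}(Z-X)<[2\nu+0.7+(1+\lambda)X]Z^2+[0.7+0.7X-\lambda]Z^3+1.7XZ^4.$$
All three coefficients on the right are positive. Apply
$$Z^j\ge\frac{j^j}{(j-1)^{j-1}}X^{j-1}(Z-X)\qquad(j=2,3,4)$$
and $\lambda\le0.8$. It remains to check that
$$L(\lambda):=\frac\lambda{2\nu^2X}<H(\lambda):=8\nu+2.8+6.5X+4.7X^2+16X^3.$$
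The function $H$ is convex. So is $L$, being a product of the log-convex functions $\frac6{25}(1+1/X)$ and $\nu^{-2}$. We have $L(0.6)=7.5$, $L(0.7)<8.5$ and $L(0.8)=15$. The tangent to $H$ at $0.6$ exceeds $8.1$ at $0.6$ and $9.8$ at $0.7$. The tangent to $H$ at $0.8$ exceeds $9.2$ at $0.7$ and $15.5$ at $0.8$. Hence $L<H$ on $[0.6,0.8]$.

By (a)–(d), $T_0(\mathcal B)\subset{\rm int}\,\mathcal B$. By (3.6) and the estimate in (a), $\xi'/\xi$ and $u'/\xi$ extend to positive continuous functions of $(\xi,r)\in[0,X]\times[3/7,\lambda]$. Thus $\xi'\ge c_0\xi$ and $u'<C_0\xi'$ for some $c_0\in(0,1)$ and all large $C_0$. Fix $C_0$ so that $u\le C_0\xi$ also holds on the given compact set.

Since $m(0)>1$, Lemma 3.1 provides $\bar\xi>0$ such that $\xi'>\xi$ whenever $\xi\le\bar\xi$ and $0\le u\le C_0\xi$. For sufficiently small $\underline\xi<c_0\bar\xi$, the set
$$\mathcal K=\mathcal B\cap\{\xi\ge\underline\xi,\ u\le C_0\xi\}$$
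contains the given set and satisfies (1).

For (2), note that $1-1/S$ is convex in $h$ on $[0,8/15]$, so $1-1/S\le15h/68$. Since $\gamma_{k+1},\gamma_{k+3}\le2/\lambda$, $h\le\lambda X$ and $X/\lambda^2\le25/24$, the product is at most $\frac{15}{17}\cdot\frac{25}{24}<0.92$.

For (3), $T_\mu\to T_0$ uniformly on $\mathcal K$, and the hypotheses of Lemma 2.2 persist. So $T_\mu(\mathcal K)\subset\mathcal K$ for small $\mu$. Along the resulting orbit, $z_j$ is bounded, while $|w_j|$ and $|\sin\psi_j|$ are bounded away from zero. Now (2.2) gives (3.5). □

We describe a starting point by the ratio of the two parts of $f(x_1)$,
$$\zeta=\frac{\|Px_1\|^2}{\mu\|(I-P)x_1\|^2}.$$

**Theorem 3.1** *Suppose Assumption* (Q) *holds and $1/2\le\lambda\le4/5$. Fix $\zeta\in(0,\infty)$ and put $q_0=\lambda^2\zeta/\nu^2$. The following statements hold for all sufficiently large $\kappa$.*

(i) *If $q_0\in\mathcal I$, which is always the case for $\lambda\le\lambda_*$, then for some $\theta\in(0,1)$ independent of $\kappa$,*
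$$\big|\,\|g_{3j+5}\|-\varrho\|g_{3j+2}\|\,\big|\le C(\theta^j+\kappa^{-1/2})\|g_{3j+2}\|\qquad(j\ge0).$$

(ii) *If $\lambda>\lambda_*$ and $q_0\notin[q_-,\hat q]$, then*
$$c\exp(-Ck/\kappa)\le f_k/f_1\le C\exp(-ck/\kappa)\qquad(k\ge1).$$

*Proof* We may take $\tan\psi_1=-\sqrt{\mu/\zeta}$. By Lemma 2.1, the state at index $2$ satisfies
$$\xi=\frac\nu\lambda\sqrt{\mu/\zeta}\,(1+O(\mu)),\qquad u=O(\xi),\qquad q=q_0(1+O(\mu)),$$
and $f_2/f_1\to1/(1+\zeta)$ as $\kappa\to\infty$.

(i) While $q$ stays in a compact subset of $(0,\infty)$, we have $\eta=O(\sqrt\mu)$. By Lemma 3.1, a cycle then sends $q$ to $\Phi(q)+O(\sqrt\mu)$. Choose a closed interval $U\subset\mathcal I$ centered at $q_+$ on which $|\Phi'|\le\theta<1$. By Lemma 3.2, a fixed iterate of $\Phi$ takes $q_0$ into the interior of $U$. For small $\mu$, the actual values of $q$ also enter $U$ and remain there. After $j$ cycles, therefore,
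$$|q-q_+|\le C(\theta^j+\sqrt\mu).\tag{3.10}$$
By compactness, (3.10) is uniform over initial states with $|u|\le C\xi$ and $q$ in a compact subset of $\mathcal I$. Since $G$ is locally Lipschitz, (3.3) proves (i).

(ii) After at most one cycle we have $q\le\bar q$ for a fixed $\bar q<q_-$. On $[0,\bar q]$ the function $m$ is bounded below by a constant greater than $1$. The only zero of $G$ is $\nu/\lambda\in\mathcal I$, so $G$ is positive at $q_0$ and on $[0,\bar q]$.

Fix a small $\xi_0>0$. As long as $\xi\le\xi_0$, Lemma 3.1 gives
$$(1+c)\xi\le\xi'\le C\xi,\qquad f_{k+3}/f_k\ge\max\{c,1-Cq\}.$$
Hence $q$ decreases geometrically, and $\xi$ first exceeds $\xi_0$ at an index $k_0=O(\log\kappa)$ with $f_{k_0}\ge cf_1$.

In the preceding cycle $q=O(\mu)$, so (3.2) shows that $u>0$ at index $k_0$. The state at this index thus lies in
$$\{\xi_0\le\xi\le C\xi_0,\ 0\le u\le C_1\xi\}.$$
For small $\xi_0$ this is a compact subset of $\mathcal B$. Now (3.5) holds for $j\ge k_0$, and (ii) follows. □

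For $\lambda>\lambda_*$ put
$$\zeta_-=\frac{\nu^2q_-}{\lambda^2},\qquad\zeta_+=\frac{\nu^2\hat q}{\lambda^2},\qquad\Pi=\frac2\pi\Big(\arctan\sqrt{\zeta_-}+\arctan\frac1{\sqrt{\zeta_+}}\Big).$$
For $\lambda\le\lambda_*$ put $\Pi=0$.

**Corollary 3.1** *Suppose Assumption* (Q) *holds with $n=2$ and $1/2\le\lambda\le4/5$. Let $x_1$ be uniformly distributed in $\{f\le1\}$. As $\kappa\to\infty$, the factor $\limsup_k\|g_k\|^{1/k}$ converges in distribution to the law with mass $1-\Pi$ at $\varrho^{1/3}$ and mass $\Pi$ at $1$. In particular, the limiting probability of slow convergence is positive exactly when $\lambda>\lambda_*$.*

*Proof* For every $\kappa$, the variable $\zeta$ is the squared tangent of a uniformly distributed angle. The factor depends only on $\lambda$, $\kappa$ and $\zeta$. By Theorem 3.1, it tends to $\varrho^{1/3}$ or to $1$ in the respective cases. The two excluded values of $\zeta$ have probability zero. □

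**Remark 3.1** For steepest descent, $z_k=0$ for all $k$, and (2.2) shows that $f_{k+1}/f_k$ is independent of $k$. For fixed $\zeta$ this ratio tends to $1/(1+\zeta)$. From the starting points of Theorem 3.1(ii), Algorithm 2.1 is therefore asymptotically slower than steepest descent by a factor of order $\kappa$. At the other extreme, $\varrho=0$ for $\lambda=1/2$. With that weight, a cycle eventually reduces the gradient by a factor $O(\kappa^{-1/2})$.

The next theorem resolves the transition itself. Let $k(\epsilon)$ be the first index with $f_k\le\epsilon f_1$.

**Theorem 3.2** *Suppose Assumption* (Q) *holds and $1/2\le\lambda\le4/5$. There is $\xi_0=\xi_0(\lambda)>0$ with the following property. Fix $\xi_1\in(0,\xi_0]$ and let $\|Pg_1\|=\xi_1\|(I-P)g_1\|\ne0$. Then, for all sufficiently large $\kappa$ and all $0<\epsilon\le1/2$,*
$$\begin{aligned}c\log\kappa&\le k(\epsilon)\le C\log(\kappa/\epsilon)&&\text{if }\lambda<\lambda_*,\\ c\kappa^{1/3}&\le k(\epsilon)\le C\big(\kappa^{1/3}+\log(1/\epsilon)\big)&&\text{if }\lambda=\lambda_*,\\ c\kappa\log(1/\epsilon)&\le k(\epsilon)\le C\kappa\log(1/\epsilon)&&\text{if }\lambda>\lambda_*.\end{aligned}$$

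*Proof* The first state is $(\xi_1,0)$. If $\lambda>\lambda_*$, take $\xi_0=X$. Then this state is in $\mathcal B$, and (3.5) gives the result.

Let $\lambda\le\lambda_*$, and fix small $\bar q,\xi_0>0$. We show below that $\xi$ decreases while $q\le\bar q$, and we count the cycles until $q>\bar q$. At that moment $q\in[\bar q,C\bar q]\subset\mathcal I$. By (3.10) and (3.3), a further $O(\log(1/\epsilon))$ cycles then suffice.

If $\lambda<\lambda_*$, then $m(0)<1$, so $c\xi\le\xi'\le(1-c)\xi$ while $q\le\bar q$. This phase lasts $O(\log\kappa)$ cycles. For a small enough $c$, we have $q\le\sqrt\mu$ during the first $c\log\kappa$ cycles. By (3.3), these cycles cannot halve $f$.

Let $\lambda=\lambda_*$. Then $q_-=0$ is a simple root of $m=1$, so $m'(0)<0$. Substitute $\mu=q\xi^2$ in (2.3). The quotients of $h,y,Z,e,w$ by $\xi$ are smooth functions of $(\xi,u,q)$ near the origin, where $w/\xi=\nu>0$. Hence $\xi'/\xi$ is smooth there too, and it equals $m(q)$ when $\xi=u=0$.

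For $q=0$ we have, up to terms of second order,
$$\frac h\xi=\lambda(1-u),\qquad\frac y\xi=\nu+\lambda u,\qquad\frac Z\xi=\frac{1-u/\nu}{2\nu},$$
while $\xi'=y+Z-y(1+Z)/\lambda+O(\xi^3)$. It follows that
$$\frac{\xi'}\xi=1-\frac\xi{2\lambda}-\Big(\nu+\frac1{2\nu^2}\Big)u+m'(0)q+O(\xi^2+u^2+q^2).$$
All three linear coefficients are negative. By (3.2), the condition $0\le u\le C_1\xi$ is preserved while $q\le\bar q$. Thus
$$c(\xi+\mu/\xi^2)\le1-\xi'/\xi\le C(\xi+\mu/\xi^2).$$

While $\xi\ge\mu^{1/3}$, each cycle increases $1/\xi$ by an amount between $c$ and $C$. This stage lasts $\Theta(\kappa^{1/3})$ cycles. Afterwards, as long as $q\le\bar q$, each cycle decreases $\xi^2$ by at least $c\mu$. This can happen only $O(\kappa^{1/3})$ times, which proves the upper bound.

During the first stage $q\le\mu^{1/3}$. By (3.3), its first $c\kappa^{1/3}$ cycles do not halve $f$ if $c$ is small enough. This proves the lower bound. □

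The slow behavior survives when the eigenvalues spread into clusters, the function is not quadratic, and the steps are inexact.

**Theorem 3.3** *Let $\lambda_*<\lambda\le4/5$ and fix $\xi_1\in(0,X]$. There are constants $\sigma_0,C>0$, depending only on $\lambda$ and $\xi_1$, with the following property. Let $P$ be an orthogonal projector in $R^n$. Let $f\in C^2(R^n)$ be convex and bounded below, and suppose that, for some $\mu>0$ and all $x$,*
$$\|\nabla^2f(x)-P\|\le\sigma_0,\qquad\|(I-P)\nabla^2f(x)(I-P)\|\le\mu.$$
*If $\xi_1\le\|Pg_1\|/\|(I-P)g_1\|\le X$, then every run of Algorithm* 2.1 *with $\sigma\le\sigma_0$ satisfies*
$$f_{k+1}-\inf f\ge(1-C\mu)(f_k-\inf f)\qquad(k\ge1).$$

*Proof* To a pair $(g,d)$ with $g\ne0$, attach the Gram matrices $\Gamma_1$ of $(Pg,Pd)/\|g\|$ and $\Gamma_0$ of $((I-P)g,(I-P)d)/\|g\|$. We regard $\Gamma=(\Gamma_1,\Gamma_0)$ as a point in the closed set of pairs of positive semidefinite $2\times2$ matrices with $(\Gamma_1+\Gamma_0)_{11}=1$. This set does not depend on $n$.

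Consider the model step
$$g_+=g+\alpha Pd,\qquad\alpha=-g^Td/d^TPd,\qquad d_+=-g_++\beta d,$$
with $\beta$ given by (1.3). It induces a map $F$ on Gram pairs, which is continuous wherever $Pd\ne0$, $g^Td<0$ and $g_+\ne0$. Define
$$\Delta(\Gamma)=\sqrt{\det\Gamma_1}+\sqrt{\det\Gamma_0}+\big|1+g^Td/\|g\|^2\big|.$$
The pairs with $\Delta=0$ are the planar pairs of Section 2.

Take $\mathcal K\supset[\xi_1,X]\times\{0\}$ from Lemma 3.3, and identify it with the corresponding set of Gram pairs. Near $\mathcal K$, the variables $(\xi,u)$ are continuous coordinates on $\{\Delta=0\}$, and in these coordinates $F^3=T_0$.

On each eigenspace of $P$, the model step is a linear substitution of determinant $\beta$. It therefore multiplies both square roots in $\Delta$ by $\beta\|g\|^2/\|g_+\|^2$, which is the factor $\gamma$ of (1.4) when $\Delta=0$. It also annihilates the last term of $\Delta$. By Lemma 3.3(2) and continuity,
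$$\Delta(F^3\Gamma)\le0.95\,\Delta(\Gamma)$$
in a neighborhood of $\mathcal K$.

Let $\mathcal K'=F^3(\mathcal K)$. By Lemma 3.3(1), there is $r_1>0$ such that every pair with $\Delta=0$ within distance $r_1$ of $\mathcal K'$ belongs to $\mathcal K$. Put
$$\mathcal N=\mathcal K\cup\{\Gamma:{\rm dist}(\Gamma,\mathcal K')\le r_1,\ \Delta(\Gamma)\le r_2\}.$$
As $r_2\to0$, these compact sets shrink to $\mathcal K$. So we can fix $r_2>0$ with
$$F^3(\mathcal N)\subset\{\Gamma:{\rm dist}(\Gamma,\mathcal K')\le r_1/2,\ \Delta(\Gamma)\le0.95r_2\}.\tag{3.11}$$
Decreasing $r_2$ if necessary, we also arrange the following on a neighborhood of $\mathcal N\cup F(\mathcal N)\cup F^2(\mathcal N)$. After normalizing $\|g\|=1$, the norm $\|d\|$ is bounded, while $\|Pd\|$, $-g^Td$, $\|g_+\|$ and $\|(I-P)g\|$ are bounded away from zero.

An actual step has $g_+=g+\alpha\bar Ad$, where the averaged Hessian satisfies $\|\bar A-P\|\le\sigma_0$. It also satisfies $|g_+^Td|\le\sigma_0|g^Td|$. On the neighborhood just chosen, the normalized quantities $\alpha$, $g_+$, $\beta$ and $d_+$ therefore differ from their model values by $O(\sigma_0)$, uniformly in $n$. By (3.11) and uniform continuity, three actual steps map $\mathcal N$ into itself when $\sigma_0$ is small.

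The initial pair lies in $\mathcal K$. Hence $\alpha_k\le C$ and $\|g_k\|+\|d_k\|\le C\|(I-P)g_k\|$ for all $k$. Convexity gives
$$f_k-f_{k+1}\le\alpha_k|g_k^Td_k|\le C\|(I-P)g_k\|^2.$$
On the other hand, evaluating $f$ at $x_k-(I-P)g_k/\mu$ gives
$$f_k-\inf f\ge\|(I-P)g_k\|^2/(2\mu).$$
The two inequalities prove the theorem. □

**Remark 3.2** Theorem 3.3 applies, for example, to every quadratic with spectrum in $[1/\kappa,2/\kappa]\cup[1-\sigma_0,1]$ that meets both intervals, once $\kappa$ is large. From the stated cone of initial gradients, reducing the error by a factor $\epsilon$ then takes $\Omega(\kappa\log(1/\epsilon))$ iterations.

## 4 Numerical results

Table 1 lists the constants of Theorem 3.1 and Corollary 3.1. The entries are rounded evaluations of the formulas in Section 3, not measurements from runs of the algorithm.

**Table 1 Limiting constants as $\kappa\to\infty$**

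| $\lambda$ | Fast three-step factor $\varrho$ | $\zeta_-$ | $\zeta_+$ | Probability $\Pi$ of the slow rate |
|---|---|---|---|---|
| 0.50 | 0 | – | – | 0 |
| 0.60 | 0.108 | – | – | 0 |
| 0.65 | 0.116 | 0.0318 | 21.2 | 0.249 |
| 0.70 | 0.096 | 0.0250 | 14.8 | 0.262 |
| 0.80 | 0.044 | 0.00658 | 14.8 | 0.214 |

Consider the weight $\lambda=0.8$ of [1] on a very ill-conditioned quadratic in the plane. From about $79\%$ of a level set, the gradient eventually shrinks by a factor of about $23$ every three iterations. From the remaining $21\%$, each further digit of accuracy eventually costs a number of iterations proportional to $\kappa$.

These conclusions have definite limits. The upper bounds concern the starting points specified in Theorems 3.1 and 3.2, and are not worst-case bounds over all starting points. We have not treated $\lambda<1/2$ or $\lambda>4/5$. The required size of $\kappa$ and the constant $\sigma_0$ are not computed, so we do not claim that Theorem 3.3 covers the value $\sigma=0.1$ used in the experiments of [1].

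## References

1. Wu, X: Global convergence of a modified conjugate gradient method. J. Inequal. Appl. **2014**, 248 (2014)
2. Wei, Z, Yao, S, Liu, L: The convergence properties of some new conjugate gradient methods. Appl. Math. Comput. **183**, 1341-1350 (2006)
3. Liu, Y, Storey, C: Efficient generalized conjugate gradient algorithms. Part 1: theory. J. Optim. Theory Appl. **69**, 129-137 (1991)
4. Akaike, H: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. **11**, 1-16 (1959)
5. Pronzato, L, Wynn, HP, Zhigljavsky, AA: Asymptotic behaviour of a family of gradient algorithms in $R^d$ and Hilbert spaces. Math. Program. **107**, 409-438 (2006)
6. Haycroft, R, Pronzato, L, Wynn, HP, Zhigljavsky, AA: Optimal experimental design and quadratic optimization. Tatra Mt. Math. Publ. **39**, 115-123 (2008)
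7. Colbrook, MJ, Stepaniants, G, Townsend, A: A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659 (2026)
8. Li, D, Jiang, X, Hong, M: Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579 (2026)
9. Li, Y, Wang, Q: Convergence of cyclic steepest descent for quadratics with two distinct eigenvalues. arXiv:2610.15335 (2026)
10. Crowder, H, Wolfe, P: Linear convergence of the conjugate gradient method. IBM J. Res. Dev. **16**, 431-433 (1972)
11. Powell, MJD: Some convergence properties of the conjugate gradient method. Math. Program. **11**, 42-49 (1976)
12. Powell, MJD: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241-254 (1977)
13. Das Gupta, S, Freund, RM, Sun, XA, Taylor, A: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
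14. Coppel, WA: The solution of equations by iteration. Proc. Camb. Philos. Soc. **51**, 41-43 (1955)
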